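# Limit shape and convergence rates for predictive recursion at a finite mixture with unknown support

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive recursion (PR) estimates a mixing distribution in one pass through the data. Its behavior at a finite mixture is well understood only when the support is supplied. Here PR starts from a smooth positive density on a compact convex subset of $\mathbb R^d$ and uses weights $w_n=(n+1)^{-\gamma}$, $0<\gamma\le1$. The data come from a finite mixture, with interior atoms, of a smooth and strongly identifiable kernel. I prove that the logarithm of the PR estimate, suitably scaled, converges almost surely to a deterministic profile that solves a convex program. The scale changes at $\gamma=1/3$; below this value, sampling noise drives the concentration. For $\gamma>1/3$ the estimate is asymptotically a sum of Gaussian bumps. For $\gamma>2/3$ its Kullback–Leibler error is asymptotic to $d/(8\sum_{i\le n}w_i)$, whatever the kernel and the number of atoms. Under a nondegeneracy condition, verified for a single atom and for well-separated normal mixtures, averaged PR with $\gamma=1/4$ attains the Wasserstein rate $n^{-1/4}$. Without that condition, one run with $\gamma=1/2$, post-processed without the data, recovers the number of atoms and estimates their locations and masses at the rate $n^{-1/2}\log n$.

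## 1 Introduction

Mixture models usually have to be fitted without knowing how many components there are or where they lie. The *predictive recursion* (PR) algorithm of Newton, Quintana and Zhang (1998) and Newton (2002) needs neither: it starts from a diffuse mixing density and revises it once per observation. What this density looks like in large samples, when the truth is a finite mixture, has remained unclear.

Martin (2012) obtained a nearly root-$n$ rate for PR when the finite support is known and the limit is interior to the simplex. For unknown support he proposed a search over subsets of a fixed grid, with a new run of PR for each subset. His proof uses finite-dimensional stochastic approximation with a stable Jacobian. That method does not apply to a diffuse start: the state is infinite-dimensional, the limit is singular with respect to every iterate, and the linearization is degenerate.

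This paper analyzes the diffuse start directly. Let $f_n$ be the PR estimate, and put $W_n=\sum_{i\le n}w_i$ and $V_n=\sum_{i\le n}w_i^2$. For a correctly specified finite mixture satisfying the assumptions of Section 3, Theorem 1 states that
$$
(W_n+V_n^2)^{-1/2}\log f_n\longrightarrow -J\quad\text{almost surely,}
$$
uniformly with three derivatives. The profile $J\ge0$ is deterministic and vanishes at the atoms. For $\gamma>1/3$ the scale is $W_n^{1/2}$, set by the mean drift. For $\gamma<1/3$ it is $V_n$, set by the noise. In the second regime $J$ is computed using the reversible Markov chain that Martin (2012) noticed in the Jacobian, and whose use he left open.

Three consequences follow.

- For $\gamma>1/3$, $f_n$ is asymptotically a sum of Gaussian bumps. Its Wasserstein error is an explicit multiple of $W_n^{-1/4}$ when $\gamma>1/2$. Its Kullback–Leibler error is asymptotic to $d/(8W_n)$ when $\gamma>2/3$ (Theorem 2).
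- If $J$ has nonsingular Hessians at the atoms, averaged PR with $\gamma=1/4$ attains the rate $n^{-1/4}$ of Chen (1995). No $\gamma>1/4$ does so (Theorem 3).
- With $\gamma=1/2$, the PR output alone determines the support at the rate $n^{-1/2}\log n$, with no grid and no subset search (Theorem 4).

All results concern a fixed true mixture. They are not minimax statements; Heinrich and Kahn (2018) explain the difference and obtain pointwise root-$n$ rates by other methods.

## 2 Predictive recursion

Let $Y_1,Y_2,\dots$ be independent with density $m$. Given a kernel $p(y\mid u)$ and a probability measure $f$ on $\mathscr U$, write $m_f(y)=\int p(y\mid u)f(du)$. I identify densities with measures and write $f(h)=\int h\,df$ when $h$ is a function. The Kullback–Leibler divergence is $K$, and the Wasserstein distance of order one is $d_W$.

**PR algorithm.** Starting from a density $f_0$, set $m_{i-1}=m_{f_{i-1}}$ and
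$$
f_i(u)=f_{i-1}(u)\{1+w_iX_i(u)\},\qquad X_i(u)=\frac{p(Y_i\mid u)}{m_{i-1}(Y_i)}-1 .
$$
I also use the average $\bar f_n=W_n^{-1}\sum_{i\le n}w_if_{i-1}$, in the spirit of Polyak and Juditsky (1992).

Consistency for square-summable weights is due to Ghosh and Tokdar (2006), Tokdar, Martin and Ghosh (2009) and Martin and Tokdar (2009); see also Dixit and Martin (2023). Their Kullback–Leibler recursions underlie Lemma 2 and part of Theorem 2 below. For $\gamma>2/3$, Martin and Tokdar (2009) give an upper bound on the scale $1/W_n$, and their simulations point to degenerate mixing distributions as the worst case. Favaro and Fortini (2026) ask whether related bounds for Poisson mixtures are sharp. Flores (2026) interprets PR as a gradient flow, and Chizat (2022) gives rates for deterministic gradient methods on measures. I know of no earlier limit theorem for the shape of $f_n$ in the present setting.

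Several ideas have precedents elsewhere. Interpolating values and gradients at the atoms follows the certificates of Duval and Peyré (2015). Noise-induced drift along degenerate directions is studied, in finite dimensions, by Katzenberger (1991) and Li, Wang and Arora (2022). Merging nearby mass to count components is the idea of Guha, Ho and Nguyen (2021).

## 3 Asymptotics for PR at a finite mixture

### 3.1 Setup

Let $\mathscr U\subset\mathbb R^d$ be compact and convex, and let $f_0$ be a positive $C^\infty$ Lebesgue density on $\mathscr U$. The truth is $m=m_{f^\star}$, where $f^\star$ puts masses $f^\star_v>0$ at distinct interior points $\theta_1,\dots,\theta_k$. Write $\Theta=\{\theta_v\}$ and $D(u)=\operatorname{dist}(u,\Theta)^2$. The following assumptions hold throughout.

**Assumption 1.** The kernel is positive and $C^\infty$ in $u$. For every multi-index $a$, the ratio $\sup_u|\partial_u^ap(y\mid u)|/\inf_up(y\mid u)$ has all moments under $m$.

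**Assumption 2.** The functions $(Sg)(u)=\int g(y)p(y\mid u)\,dy$, $g\in L^2(m)$, are dense in $C^2(\mathscr U)$.

**Assumption 3.** $w_n=(n+1)^{-\gamma}$ with $0<\gamma\le1$.

Assumption 2 is a form of strong identifiability. Assumptions 1 and 2 hold for the normal location kernel, and for the Poisson kernel with $\mathscr U\subset(0,\infty)$. In both cases every polynomial in $u$ has an unbiased polynomial estimator.

Put
$$
\tau_n=(W_n+V_n^2)^{1/2},\qquad \alpha=\lim V_n/\tau_n,\qquad\beta=1-\alpha^2,
$$
with $\tau_0=1$. Then $\beta$ equals $1$, $1/7$ or $0$ according as $\gamma>1/3$, $\gamma=1/3$ or $\gamma<1/3$. Direct calculation gives $\tau_{n+1}-\tau_n=O(w_n)$ and
$$
\beta\tau_n(\tau_{n+1}-\tau_n)\sim w_{n+1}/2\quad\text{if }\beta>0. \tag{1}
$$

Asymptotic statements hold almost surely, and their constants may depend on the sample path. The symbol $\Lambda(y)$ denotes a function with all moments under $m$, which may change from line to line. The inner product $\langle\cdot,\cdot\rangle$ and unmarked norm $\|\cdot\|$ are those of $L^2(m)$.

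Let $\rho_u=p(\cdot\mid u)/m$, so that $Sg(u)=\langle\rho_u,g\rangle$. Let $T_0$ be the span of the $\rho_{\theta_v}$, and $T$ the span of these functions and their first derivatives in $u$. The corresponding orthogonal projections are $\Pi_0$ and $\Pi$.

Call the values and gradients of a function $h$ at the atoms its *jet*. The map $g\mapsto\operatorname{jet}(Sg)$ has kernel $T^\perp$, and it is onto by Assumption 2. So there is a unique $\mathcal Ih\in T$ for which
$$
h^\flat=h-S\mathcal Ih
$$
has zero jet. We have $\mathcal IS=\Pi$, and Taylor's theorem gives $|h^\flat|\le C\|h\|_{C^2}D$.

For a probability measure $f$, put
$$
\delta_f=m_f/m-1,\qquad\zeta_f=\|\delta_f-\Pi_0\delta_f\|,\qquad\chi_f=\int\frac{\delta_f^2}{1+\delta_f}\,m .
$$
Note that $\langle g,\delta_f\rangle=(f-f^\star)(Sg)$.

**Lemma 1.** *There is $x_0\in T^\perp$ with $Sx_0\ge D$. Moreover, uniformly in $f$:*

(a) *$f(D)\le\langle x_0,\delta_f\rangle\le C\zeta_f$.*

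(b) *$|(f-f^\star)(h)|\le C\|h\|_{C^2}\|\delta_f\|$. If $h$ vanishes on $\Theta$, then $\|\delta_f\|$ can be replaced by $\zeta_f$.*

(c) *$|\delta_f(y)|\le\Lambda(y)\|\delta_f\|$. Both $\chi_f$ and $2K(m,m_f)$ equal $\|\delta_f\|^2+O(\|\delta_f\|^3)$, and both are at least $c\|\delta_f\|^2$.*

*Proof.* A large multiple $h_0$ of $\prod_v|u-\theta_v|^2$ has zero jet and is at least $2D$. Choose $Sg$ close to $h_0$ in $C^2$ and put $x_0=g-\Pi g$. Then $Sx_0=h_0+(Sg-h_0)^\flat\ge D$, which also gives (a).

For (b), write $(f-f^\star)(h)=\langle\mathcal Ih,\delta_f\rangle+f(h^\flat)$ and use (a). If $h$ vanishes on $\Theta$, then $\mathcal Ih\perp T_0$.

Applying (b) to $h(u)=\rho_u(y)$ gives the pointwise bound in (c). The expansions follow because $\int\delta_f\,m=0$ and $1/(1+\delta_f)\le\Lambda$. Finally, both divergences are at least $\int\delta_f^2(1+|\delta_f|)^{-1}m$. By Cauchy–Schwarz this is at least $\|\delta_f\|^4/\int\delta_f^2(1+|\delta_f|)m\ge c\|\delta_f\|^2$. ∎

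Let $B_v\subset\mathscr U$ be disjoint balls of small radius $r$ centered at the atoms. Let $q_v=f(B_v)$, and let $\theta_v+b_v$ be the conditional mean of $f$ on $B_v$. The mass outside the balls is at most $f(D)/r^2$. Hence (a) and (b), applied with smooth cutoffs, give
$$
|q_v-f_v^\star|\le C_r\|\delta_f\|,\qquad q_v|b_v|\le C_r\zeta_f,\qquad d_W(f,f^\star)=f(\sqrt D)+O(\|\delta_f\|). \tag{2}
$$
For the last relation, move each point to its nearest atom and then correct the masses.

Now I define the limit profile. Put
$$
A(u)=\|\rho_u\|^2,\qquad\sigma=\sum_vf^\star_v\rho_{\theta_v}^2,\qquad\psi=A-S\sigma,\qquad F=\psi^\flat .
$$
Observe that $f^\star(\psi)=0$. For $x\in T^\perp$ let
$$
J_x=Sx+\tfrac12\alpha F,\qquad H_v(x)=\nabla^2J_x(\theta_v),\qquad\mathcal C=\{x\in T^\perp:J_x\ge0\text{ on }\mathscr U\}.
$$

**Definition 1.** Let $x^\star$ minimize
$$
\tfrac12\|x\|^2-\beta\sum_vf_v^\star\log\det H_v(x)\quad\text{over }x\in\mathcal C,
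$$
the second term being omitted when $\beta=0$. The *profile* is $J=J_{x^\star}$, and $H_v=H_v(x^\star)$.

The set $\mathcal C$ is closed and convex. The objective is finite at large multiples of $x_0$, and is lower semicontinuous, coercive and strictly convex. So $x^\star$ exists and is unique. If $\beta>0$, every $H_v$ is positive definite.

Define $\Xi(x)=\sum_vf^\star_v\{\operatorname{tr}(H_v^{-1}H_v(x))-d\}$ if $\beta>0$, and $\Xi=0$ otherwise. The first-order condition is
$$
\langle x^\star,x-x^\star\rangle\ge\beta\,\Xi(x),\qquad x\in\mathcal C. \tag{3}
$$
If $\gamma>1/3$, then $\mathcal C$ is a cone, and optimizing over multiples of $x^\star$ gives $\|x^\star\|^2=d$.

### 3.2 Expansion of the log-density

Write $L_n=\log f_n$ and $M_n=f_n(D)$, and let $\delta_n,\zeta_n,\chi_n$ refer to $f_n$. For any sequence $z$, abbreviate $\sum_{i=1}^nw_iz_{i-1}$ to $\Sigma_n[z]$. Put
$$
\Delta_n=\Sigma_n[\delta],\qquad R_n=L_n+S\Delta_n,\qquad l_n=\log(2+W_n),\qquad\varepsilon_n=V_n+l_n .
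$$
Since $\Delta_n\perp1$, we have $f^\star(L_n)=f^\star(R_n)$.

Fix a Hilbert–Sobolev space on $\mathscr U$ that embeds in $C^3$. All derivatives of $X_i$ up to any fixed order are bounded by $\Lambda(Y_i)$, and $1+w_iX_i\ge1-w_1>0$. Let $\mathsf E_{i-1}$ denote expectation given the past, and write $\delta=\delta_{i-1}$. Then, in the Sobolev space,
$$
\mathsf E_{i-1}X_i=-S\delta+S\frac{\delta^2}{1+\delta},\qquad\mathsf E_{i-1}X_i^2=A-1+O(\|\delta\|).
$$
Expanding the logarithm gives
$$
L_i-L_{i-1}=-w_iS\delta+w_iS\frac{\delta^2}{1+\delta}-\frac{w_i^2}{2}(A-1)+O(w_i^2\|\delta\|+w_i^3)+\xi_i, \tag{4}
$$
where $\xi_i$ is a martingale difference with conditional second moment $O(w_i^2)$. By the Appendix, such a martingale converges if $V_\infty<\infty$, and is $o(V_n)$ otherwise.

**Lemma 2.** *We have $\max L_n\le Cl_n$. Each of $\Sigma_n[\|\delta\|^2]$, $\|R_n\|_{C^3}$ and $L_n(\theta_v)$ is $O(\varepsilon_n)$.*

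*Proof.* By (4), $L_n$ has Lipschitz constant $O(1+W_n)$. Since $\int e^{L_n}=1$ and $\mathscr U$ is a convex body, $\max L_n\le Cl_n$. Summing (4) and integrating against $f^\star$ gives
$$
f^\star(L_n)=f^\star(L_0)+\Sigma_n[\chi]-\tfrac12\{f^\star(A)-1\}V_n+\sum_{i\le n}\big\{O(w_i^2\|\delta_{i-1}\|+w_i^3)+f^\star(\xi_i)\big\}. \tag{5}
$$
Hence $\Sigma_n[\chi]=O(\varepsilon_n)$. Lemma 1(c) and (4) then bound $\Sigma_n[\|\delta\|^2]$ and $R_n$. The last claim follows from $f^\star(L_n)=f^\star(R_n)$ and the upper bound on $L_n$. ∎

When $\gamma\le1/3$, the remainder $R_n$ is as large as $\tau_n$ and has to be identified. This is where the Markov chain enters. On $T_0$ define
$$
Pg=\sum_vf_v^\star\langle\rho_{\theta_v},g\rangle\rho_{\theta_v}.
$$
This operator is positive definite and $P1=1$. It has the same eigenvalues as the transition matrix $f^\star_v\langle\rho_{\theta_{v'}},\rho_{\theta_v}\rangle$ of Martin (2012). Let $\phi_1,\dots,\phi_{k-1}$ be orthonormal eigenfunctions orthogonal to $1$, with eigenvalues $\lambda_j>0$. Then
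$$
\sum_j\lambda_j\phi_j^2=\sigma-1,\qquad\sum_j\lambda_j=f^\star(A)-1 .
$$

**Lemma 3.** *We have $\Sigma_n[\zeta^2+\|\delta\|^3]=o(\tau_n)$ and $\|R_n+\frac12\alpha\tau_n\psi\|_{C^3}=o(\tau_n)$.*

*Proof.* If $\gamma>1/3$, then $\alpha=0$ and $\varepsilon_n=o(\tau_n)$, so Lemma 2 suffices. Let $\gamma\le1/3$. Then $\tau_n\asymp\varepsilon_n\sim V_n$. By Cauchy–Schwarz and Lemma 2, $\sum_{i\le n}w_i^2\|\delta_{i-1}\|=o(V_n)$. So (5) gives
$$
\Sigma_n[\chi]\le\tfrac12V_n\sum_j\lambda_j+o(V_n). \tag{6}
$$
I show that small fluctuations within $T_0$ already account for the whole right side.

Let $z_{j,i}=\langle\phi_j,\delta_i\rangle$. Its increment at step $i$ is $w_if_{i-1}(X_iS\phi_j)$, and
$$
f^\star(X_iS\phi_j)=\frac{\lambda_j\phi_j(Y_i)}{1+\delta_{i-1}(Y_i)} .
$$
Use Lemma 1(b) to pass from $f^\star$ to $f_{i-1}$, noting that $\|\mathsf E_{i-1}X_i\|_{C^2}=O(\|\delta_{i-1}\|)$. With all state variables at time $i-1$, the increments of $z_j$ and $z_{j'}$ have
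$$
\text{mean }-w_i\lambda_jz_j+O(w_i\|\delta\|^2),\qquad\text{product moment }w_i^2\{\lambda_j^2\mathbf 1_{j=j'}+O(\|\delta\|)\}. \tag{7}
$$

Fix a small $\eta>0$ and apply Taylor's formula to the bounded function $h(z)=\eta^2\{1-\cos(z/\eta)\}$. It satisfies
$$
|h'|\le\eta,\qquad zh'(z)\le\min(z^2,\eta|z|),\qquad h''(z)=1+O(|z|/\eta),\qquad|h'''|\le1/\eta .
$$
Telescoping $h(z_{j,i})$ and using (7) gives
$$
\Sigma_n[\min(z_j^2,\eta|z_j|)]\ge(\tfrac12\lambda_j-C\eta)V_n-o(V_n).
$$
Let $s=\sum_j\min(z_j^2,\eta|z_j|)$. By (6), $\Sigma_n[\chi-s]\le C\eta V_n+o(V_n)$.

Now $s\le\min(\|\delta\|^2,k\eta\|\delta\|)$. By Lemma 1(c), $\chi-s\ge-C\sqrt\eta\|\delta\|^2$ when $\|\delta\|\le\sqrt\eta$, and $\chi-s\ge c\|\delta\|^2$ otherwise. Therefore
$$
\Sigma_n\big[\|\delta\|^2\mathbf 1\{\|\delta\|>\sqrt\eta\}\big]\le C\sqrt\eta\,V_n+o(V_n).
$$
Since $\|\delta\|$ is bounded and $\eta$ is arbitrary, $\Sigma_n[\|\delta\|^3]=o(V_n)$.

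We can now telescope $z_jz_{j'}$ without truncation. By (7),
$$
\Sigma_n[z_jz_{j'}]=\tfrac12\lambda_j\mathbf 1_{j=j'}V_n+o(V_n).
$$
As $\|\delta\|^2=\sum_jz_j^2+\zeta^2$, comparison with (6) gives $\Sigma_n[\zeta^2]=o(V_n)$.

Finally, replacing $\delta^2/(1+\delta)$ by $(\sum_jz_j\phi_j)^2$ in (4) costs $O(w_i\|\delta\|^3+w_i\zeta\|\delta\|)$ in $C^3$. These errors sum to $o(V_n)$. Hence
$$
R_n=\tfrac12V_n\{S(\sigma-1)-(A-1)\}+o(V_n)=-\tfrac12V_n\psi+o(V_n).\qquad∎
$$

Put $x_n=(\Delta_n-\Pi\Delta_n)/\tau_n$. We do not yet know that $\Delta_n=O(\tau_n)$, so errors are measured against
$$
Q_n=\tau_n+\max_{i\le n}\|\Delta_i\| .
$$

**Lemma 4.** *The jet of $L_n$ is $o(Q_n)$, and*
$$
\|L_n+\tau_nJ_{x_n}\|_{C^3}=o(Q_n),\qquad\Pi\Delta_n=-\tfrac12\alpha\tau_n\mathcal I\psi+o(Q_n).
$$
*Also $x_n+t_nx_0\in\mathcal C$ for some nonnegative $t_n=o(Q_n/\tau_n)$.*

*Proof.* By Lemma 3, $f^\star(L_n)=o(\tau_n)$. As $\max L_n\le Cl_n$, it follows that $L_n(\theta_v)=o(\tau_n)$. Since $\|L_n\|_{C^3}=O(Q_n)$, Taylor expansion to distance $r$ in the direction of the gradient gives $|\nabla L_n(\theta_v)|\le o(\tau_n)/r+CrQ_n$. Letting $r\downarrow0$ proves the claim about the jet. The displayed relations then follow from Lemma 3 and
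$$
L_n^\flat=-\tau_nSx_n+R_n^\flat,\qquad\Pi\Delta_n=\mathcal IR_n-\mathcal IL_n. \tag{8}
$$

The functions $h_n=\tau_nJ_{x_n}/Q_n$ are bounded in $C^3$, have zero jet, and are at least $-o(1)$. Every subsequence has a further subsequence converging in $C^2$ to some $h\ge0$ with zero jet. Along it, $|h_n-h|\le o(1)D$. Hence $h_n\ge-o(1)D$, and the last claim follows from $Sx_0\ge D$. ∎

### 3.3 The limit profile

**Theorem 1.** *Under Assumptions 1–3, almost surely,*
$$
\tau_n^{-1}\log f_n\to-J\ \text{ in }C^3(\mathscr U),\qquad\tau_n^{-1}\Delta_n\to x^\star-\tfrac12\alpha\,\mathcal I\psi\ \text{ in }L^2(m).
$$

*Proof.* Let $e_n=\tau_n(x_n-x^\star)$. It suffices to show that $\|e_n\|=o(Q_n)$. Indeed, Lemma 4 then gives $\|\Delta_n\|\le C\tau_n+o(Q_n)$, so $Q_n=O(\tau_n)$, and both conclusions follow. We have
$$
\tfrac12\|e_{n+1}\|^2-\tfrac12\|e_n\|^2=w_{n+1}\langle e_n,\delta_n\rangle-(\tau_{n+1}-\tau_n)\langle e_n,x^\star\rangle+O(w_n^2). \tag{9}
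$$

Call a sequence $z$ *negligible* if $\Sigma_n[|z|]=o(Q_n^2)$. Lemma 1(a) and integral comparison give
$$
\Sigma_n[M]\le\langle x_0,\Delta_n\rangle\le CQ_n,\qquad\Sigma_n[1/\tau]=O(\tau_n),\qquad\Sigma_n[1/\tau^2]=O(l_n). \tag{10}
$$
Together with Lemmas 2 and 3 and Cauchy–Schwarz, this shows that the following are negligible:
$$
o(Q)M,\quad\sqrt M,\quad Q(\zeta^2+\|\delta\|^3),\quad Q\|\delta\|/\tau,\quad l\|\delta\|^2,\quad o(Q/\tau).
$$

Fix a small radius $r$ and drop the index $n$ where possible. Call a time *good* if $q_v\ge f^\star_v/2$ and $|b_v|\le r/2$ for all $v$. By (2), $\|\delta\|\ge c_r$ at all other times.

*Step 1: reduction to the balls.* By (8) and Lemma 3, $\tau J_{x_n}+L^\flat$ has zero jet and $C^2$ norm $o(\tau)$. Thus
$$
\langle e_n,\delta_n\rangle=\tau f(J_{x_n}-J)=f(S\mathcal IL-L)-\tau f(J)+o(\tau)M .
$$
Outside the balls, $S\mathcal IL=o(Q)$ contributes $o(Q)M$. The contribution of $-L$ there is at most $C_r\sqrt M$, by $-f\log f\le\sqrt f$ and Cauchy–Schwarz.

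On $B_v$, the function $S\mathcal IL$ differs by $o(Q)D$ from the tangent plane of $L$ at $\theta_v$. Let $f^v$ be the conditional density on $B_v$, with mean $\bar u=\theta_v+b_v$. The $f^v$-average of the tangent plane is at most $L(\bar u)+CQ|b_v|^2$. By (2), $q_v|b_v|^2\le C_r(\zeta^2+\|\delta\|^3)$ at both good and other times. Consequently
$$
\langle e_n,\delta_n\rangle\le\sum_vq_v\Gamma_v-\tau f(J)+\text{negligible},\qquad\Gamma_v=\log f^v(\bar u)-\int f^v\log f^v .
$$
The entropy of $f^v$ is at most the logarithm of the volume of $B_v$. With Lemma 2, this gives the crude bound $q_v\Gamma_v\le Cl$.

*Step 2: the entropy bound.* I claim that, with $C$ independent of $r$,
$$
\langle e_n,\delta_n\rangle\le\tfrac12\Xi(x_n)+CrQ(M+1/\tau)+\text{negligible}. \tag{11}
$$
If $\beta=0$, then $W_nl_n=o(\tau_n^2)$, so the crude bound and $J\ge0$ prove (11).

Let $\beta>0$. At times that are not good, the crude bound is $O(l\|\delta\|^2)$ and $|\Xi(x_n)|=O(Q\|\delta\|/\tau)$. Both are negligible.

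Consider a large good time. By Lemma 4, for a suitable $C$ the matrix $\Omega=\tau H_v(x_n)+CrQ\,\mathrm{Id}$ dominates both $-\nabla^2L$ on $B_v$ and $r\tau\,\mathrm{Id}$. Expand $L$ about $\bar u$ and integrate over $|z|\le r/2$. By symmetry the linear term can only increase the integral, so
$$
1\ge f^v(\bar u)\int_{|z|\le r/2}e^{-z^\top\Omega z/2}\,dz . \tag{12}
$$
Hence $\log f^v(\bar u)\le\frac12\log\det(\Omega/2\pi)+o(1)$.

Next bound the entropy of $f^v$ by its cross-entropy with $\mathsf N(\bar u,(\tau H_v)^{-1})$. This yields
$$
\Gamma_v\le\tfrac12\log\det\{(\tau H_v)^{-1}\Omega\}+\frac\tau2\int(u-\bar u)^\top H_v(u-\bar u)f^v+o(1).
$$
Since $\log t\le t-1$, the first term is at most
$$
\tfrac12\{\operatorname{tr}(H_v^{-1}H_v(x_n))-d\}+CrQ/\tau .
$$
The second term increases if $\bar u$ is replaced by $\theta_v$, so it is at most $\tau f^v(J)+Cr\tau f^v(D)$. Multiply by $q_v$, sum over $v$, and use $J\ge0$ outside the balls. Replacing $q_v$ by $f^\star_v$ in the trace term costs $O(Q\|\delta\|/\tau)$. This proves (11).

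*Step 3: cancellation.* Apply (3) to the feasible point in Lemma 4 and use (1):
$$
(\tau_{n+1}-\tau_n)\langle e_n,x^\star\rangle\ge w_{n+1}\{\tfrac12\Xi(x_n)-o(Q/\tau)\}-o(Q)(\tau_{n+1}-\tau_n).
$$
The $\Xi$ terms cancel in (9). Summing and using (10) gives $\|e_n\|^2\le CrQ_n^2+o(Q_n^2)$. Let $r\downarrow0$. ∎

Thus $f_n$ has mass $e^{-\tau_n\{\min_EJ+o(1)\}}$ on every closed ball $E\subset\mathscr U$. The theorem does not exclude zeros of $J$ outside $\Theta$.

The function $\psi$ has a simple interpretation. It is the first variation at $f^\star$ of $f\mapsto\iint p(y\mid u)^2m_f(y)^{-1}f(du)\,dy$, whose value at $f^\star$ is $\operatorname{tr}P$. Informally, slowly decaying weights penalize the trace of the Markov chain.

Since $\delta_{\bar f_n}=\Delta_n/W_n$ and $\|x^\star\|^2=d$ for $\gamma>1/3$, Lemma 1(c) gives the following.

**Corollary 1.** *For every $\gamma$, $K(m,m_{\bar f_n})=O(\tau_n^2/W_n^2)$ almost surely. If $\gamma>1/3$, then $W_nK(m,m_{\bar f_n})\to d/2$ almost surely.*

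## 4 Convergence rates and support estimation

### 4.1 The final iterate

Suppose every $H_v$ is positive definite, which is automatic for $\gamma\ge1/3$. Fix $r$ small. By Theorem 1, eventually $-\nabla^2L_n\succeq c\tau_n\mathrm{Id}$ on $B_v$, and $L_n$ has a unique maximizer $\theta_{n,v}$ there, with $\theta_{n,v}\to\theta_v$.

Moreover, $L_n(\theta_{n,v}+z/\sqrt{\tau_n})-L_n(\theta_{n,v})$ tends to $-z^\top H_vz/2$ and is at most $-c|z|^2/2$. By dominated convergence, the density of $\sqrt{\tau_n}(u-\theta_{n,v})$ under $f_n^v$ converges to that of $\mathsf N(0,H_v^{-1})$ locally uniformly, in $L^1$, and with all moments. I refer to this as the *Laplace approximation*.

**Theorem 2.** *Under Assumptions 1–3, the following hold almost surely.*

(i) *If $\gamma>1/3$, then*
$$
\Big\|f_n-\sum_vf^\star_v\,\mathsf N\big(\theta_{n,v},\,W_n^{-1/2}H_v^{-1}\big)\Big\|_{L^1}\to0 .
$$

(ii) *If $\gamma>1/2$, then $\theta_{n,v}-\theta_v=o(W_n^{-1/4})$ and, for a standard normal vector $N$,*
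$$
W_n^{1/4}d_W(f_n,f^\star)\to\sum_vf_v^\star\,\mathsf E|H_v^{-1/2}N| .
$$

(iii) *If $\gamma>2/3$, then $W_nK(m,m_n)\to d/8$.*

*Proof.* Let $K_n=K(m,m_n)$. Write $m_n/m_{n-1}=1+w_nt$, where $t(y)$ is the posterior mean of $X_n$ given $y$ under $f_{n-1}$. Then $-1\le t\le\Lambda(Y_n)$. Since $f_{n-1}(X_n)=0$, we have $\int tm=f_{n-1}(X_n\mathsf E_{n-1}X_n)$. This quantity has nonnegative conditional mean and is bounded by $\Lambda(Y_n)\|\delta_{n-1}\|$. Therefore
$$
K_n-K_{n-1}\le Cw_n^2+\xi_n',
$$
where $\xi'_n$ is a martingale difference with conditional variance $O(w_n^2\|\delta_{n-1}\|^2+w_n^4)$.

Take $\nu=0,\frac12,1$ in cases (i), (ii), (iii), respectively. In each case $w_nW_n^{2\nu}\varepsilon_n=O(n^{-c})$ for some $c>0$. Summing over dyadic blocks and using Lemma 2 shows that
$$
\sum_nW_n^{2\nu}(w_n^2\|\delta_{n-1}\|^2+w_n^4)<\infty .
$$
By the Appendix, uniformly in $n\ge j$,
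$$
K_n\le K_j+C(V_n-V_j)+o(W_j^{-\nu}). \tag{13}
$$

For $\nu\in\{0,\frac12\}$, put $s_n=W_n^\nu\varepsilon_nl_n$, which tends to infinity and is $o(W_n)$. By Lemma 2, some $j\le n$ with $W_n-W_j\le s_n$ has $K_j=O(\varepsilon_n/s_n)=o(W_n^{-\nu})$. Also $V_n-V_j\le w_js_n=o(W_n^{-\nu})$. Hence $K_n=o(W_n^{-\nu})$.

For $\nu=0$, Lemma 1(c) and (2) give $q_v\to f_v^\star$. The Laplace approximation then proves (i).

For $\nu=\frac12$ we get $\|\delta_n\|=o(\tau_n^{-1/2})$. By (2), the offsets $b_v$ and the mass outside the balls are $o(\tau_n^{-1/2})$. By the Laplace approximation, the conditional mean on $B_v$ is $\theta_{n,v}+o(\tau_n^{-1/2})$. Now (ii) follows from the last relation in (2).

For (iii), part (ii) and the Laplace approximation show that $f^\star(L_n)-\frac d4\log W_n$ converges. By (5), so does $\Sigma_n[\chi]-\frac d4\log W_n$. Since $\chi_n=2K_n\{1+o(1)\}$, for each $a>1$,
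$$
\sum_{i:\,t<W_i\le at}w_iK_{i-1}\to\frac d8\log a\qquad(t\to\infty).
$$
Here $V_\infty-V_j=o(1/W_j)$, so (13) says that $K_n$ is nonincreasing up to $o(1/W_j)$. Taking $t=W_n$ and then $t=W_n/a$ gives
$$
\frac d8\,\frac{\log a}{a-1}\le\liminf W_nK_n\le\limsup W_nK_n\le\frac d8\,\frac{\log a}{1-1/a}.
$$
Let $a\downarrow1$. ∎

So the scale $1/W_n$ of Martin and Tokdar (2009) is attained at every finite mixture covered by the assumptions, and a bound $o(1/W_n)$ cannot hold there. The constant depends only on the dimension.

For $\gamma>1/2$ the Wasserstein error decays more slowly than $n^{-1/8}$, and for $\gamma=1$ it has order $(\log n)^{-1/4}$. With known support, Martin (2012) found that faster decay of the weights helps. With unknown support the opposite holds in this range.

### 4.2 The averaged estimate

The next lemma controls the locations of the bumps. Let $G_n=\max_v|\nabla L_n(\theta_v)|$, which is $o(\tau_n)$ by Theorem 1.

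**Lemma 5.** *If every $H_v$ is positive definite, then $\Sigma_n[G/\tau]=O(\tau_n+l_n\Sigma_n[1/\tau])$.*

*Proof.* Let $\omega_v$ be a smooth cutoff supported in $B_v$ and equal to one near $\theta_v$. Integration by parts gives $f_n(\omega_v\nabla L_n)=-f_n(\nabla\omega_v)=O(M_n)$. Expand $\nabla L_n$ about $\theta_v$ and use Theorem 1 to obtain
$$
q_vb_v=\tau_n^{-1}q_v\{H_v^{-1}+o(1)\}\nabla L_n(\theta_v)+O(M_n). \tag{14}
$$

Let $a_n=(\Pi-\Pi_0)\mathcal IL_n$. Then $Sa_n$ vanishes on $\Theta$, and its gradient at $\theta_v$ is
$$
g_v=\nabla L_n(\theta_v)+O\big(\max_{v'}|L_n(\theta_{v'})|\big).
$$
Also $\|a_n\|\asymp\max_v|g_v|$, and
$$
\langle a_n,\delta_n\rangle=\sum_vg_v^\top q_vb_v+O(\|a_n\|M_n). \tag{15}
$$

Put $\Phi_n=(1+\|a_n\|^2)^{1/2}$. I claim that, for large $n$,
$$
\langle a_n,\delta_n\rangle/\Phi_n\ge cG_n/\tau_n-C(M_n+\|\delta_n\|^2+l_n/\tau_n). \tag{16}
$$
If some $q_v<f_v^\star/2$, then $\|\delta_n\|\ge c$ and (16) is immediate.

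Otherwise, strong concavity gives $\max_{B_v}L_n\le L_n(\theta_v)+CG_n^2/\tau_n$, while $\max_{B_v}L_n\ge-C$. With Lemma 2, this yields $|L_n(\theta_v)|\le Cl_n+o(G_n)$. If $G_n\ge C_0l_n$ with $C_0$ large, then $\Phi_n\asymp G_n$, and (14)–(15) give $\langle a_n,\delta_n\rangle\ge cG_n^2/\tau_n-CG_nM_n$. If $G_n<C_0l_n$, they give $|\langle a_n,\delta_n\rangle|\le C\Phi_n(l_n/\tau_n+M_n)$. This proves (16).

The function $(1+\|a\|^2)^{1/2}$ has bounded first and second derivatives. By (4),
$$
\Phi_{n+1}-\Phi_n\le-w_{n+1}\langle a_n,\delta_n\rangle/\Phi_n+C(w_{n+1}\|\delta_n\|^2+w_{n+1}^2)+\xi''_{n+1},
$$
where $\xi''_n$ is a martingale difference with conditional variance $O(w_n^2)$. Sum this inequality, and use (16), (10), Lemma 2 and $\Phi_n\ge0$. ∎

**Theorem 3.** *Under Assumptions 1–3, the following hold almost surely.*

(i) *For every $\gamma$, eventually $d_W(\bar f_n,f^\star)\ge c\tau_n^{-1/2}$. If $\gamma\ge1/3$, then $d_W(\bar f_n,f^\star)\asymp W_n^{-1/4}$.*

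(ii) *If $\gamma<1/3$ and every $H_v$ is positive definite, then*
$$
d_W(\bar f_n,f^\star)=O\big(n^{-\min(\gamma,\,1/2-\gamma)}\big).
$$
*In particular, the rate is $n^{-1/4}$ at $\gamma=1/4$.*

(iii) *Suppose $\gamma<1/3$, $F>0$ off $\Theta$, and every $\nabla^2F(\theta_v)$ is positive definite. Then $J=F/2$, so (ii) applies. For each sufficiently small $t>0$, the set $\{f_n>e^{-tV_n}\}$ eventually has exactly $k$ connected components, each containing one atom.*

*Proof.* (i) Since $\|\nabla^2L_i\|_\infty=O(\tau_i)$, the argument for (12) gives $f_i\le C\tau_i^{d/2}$ in a fixed neighborhood of $\Theta$. Hence $\bar f_n\le C\tau_n^{d/2}$ there. At least half of its mass therefore lies at distance $c\tau_n^{-1/2}$ or more from $\Theta$. For the upper bound, use (2) with $\bar f_n(D)\le C\|\delta_{\bar f_n}\|=O(\tau_n/W_n)$.

(ii) Strong concavity gives $|\theta_{n,v}-\theta_v|\le CG_n/\tau_n$. By the Laplace approximation,
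$$
f_n(\sqrt D)\le C(G_n/\tau_n+\tau_n^{-1/2}+M_n).
$$
Average this inequality, and use (2), (10) and Lemma 5. Since $\tau_n\asymp n^{1-2\gamma}$,
$$
d_W(\bar f_n,f^\star)=O\Big(\frac{n^{1-2\gamma}+n^\gamma\log n+n^{1/2}}{n^{1-\gamma}}\Big),
$$
which is the stated bound.

(iii) Here $0\in\mathcal C$ and $\beta=0$, so $x^\star=0$. Take $t$ smaller than the infimum of $J$ outside the balls. By Theorem 1, the level set eventually lies inside the balls and contains every atom. Its intersection with each ball is convex. ∎

By (i), every $\gamma>1/4$ gives a rate slower than $n^{-1/4}$. Reaching Chen's rate with $\bar f_n$ thus requires weights that are far from square-summable.

### 4.3 Estimating the support

The width of the bumps limits the rates above, but it need not limit estimation of the atoms. Take $\gamma=1/2$ and form
$$
\tilde f_n=\frac{\sum_{i\le n}w_iW_i\bar f_i}{\sum_{i\le n}w_iW_i},
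$$
which can be updated during the PR pass. The following steps use only $\tilde f_n$ and the kernel.

1. Put $r_n=1/\log n$. Find the points whose $r_n$-ball has $\tilde f_n$-mass above $r_n$. Choose a maximal subset of them with pairwise distances above $4r_n$, and let $\hat k_n$ be its size.
2. Let $\hat\vartheta$ list the $\tilde f_n$-masses and conditional means of the Voronoi cells of the chosen points.
3. For a vector $\vartheta$ of masses and locations, let $m_\vartheta$ be the corresponding mixture and $\dot m_\vartheta$ its gradient in $\vartheta$. Return
$$
\vartheta_n=\hat\vartheta+\Big(\int\frac{\dot m_{\hat\vartheta}\dot m_{\hat\vartheta}^\top}{m_{\hat\vartheta}}\Big)^{-1}\int\frac{\dot m_{\hat\vartheta}}{m_{\hat\vartheta}}\,(m_{\tilde f_n}-m_{\hat\vartheta}).
$$

Define the output arbitrarily if a step is not well defined. Let $\vartheta^\star$ list the true masses and locations.

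**Theorem 4.** *Under Assumptions 1 and 2, with $w_n=(n+1)^{-1/2}$, almost surely $\hat k_n=k$ for all large $n$ and, after relabeling,*
$$
|\vartheta_n-\vartheta^\star|=O(n^{-1/2}\log n).
$$

*Proof.* Here $W_n\asymp\tau_n^2\asymp n^{1/2}$ and $\varepsilon_n\asymp\log n$, and every $H_v$ is positive definite. Write
$$
\tilde\delta=\delta_{\tilde f_n}=\frac{\sum_{i\le n}w_i\Delta_i}{\sum_{i\le n}w_iW_i}.
$$
Theorem 1 gives $\|\tilde\delta\|=O(n^{-1/4})$.

The component in $T$ is much smaller. By (8) and Lemma 2, $\|\Pi\Delta_i\|\le C(\varepsilon_i+G_i)$. By Lemma 5 and (10), $\sum_{i\le n}w_iG_i=O(\tau_n^2\log n)$. As the denominator above has order $n$,
$$
\|\Pi\tilde\delta\|=O(n^{-1/2}\log n). \tag{17}
$$

Since $\tilde f_n(D)=O(n^{-1/4})$, eventually every point found in step 1 is within $2r_n$ of an atom, and every atom is such a point. The maximal subset therefore has exactly one point near each atom. Its Voronoi cell contains the corresponding $B_v$, for $r$ small and fixed. By (2) and Lemma 1(a), $|\hat\vartheta-\vartheta^\star|=O(n^{-1/4})$.

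By Assumption 1 and Taylor's theorem,
$$
m_{\tilde f_n}-m_{\hat\vartheta}=m\tilde\delta-\dot m_{\hat\vartheta}^\top(\hat\vartheta-\vartheta^\star)+O(\Lambda m|\hat\vartheta-\vartheta^\star|^2),
$$
and $\dot m_{\hat\vartheta}/m_{\hat\vartheta}=\dot m_{\vartheta^\star}/m+O(\Lambda|\hat\vartheta-\vartheta^\star|)$. The coordinates of $\dot m_{\vartheta^\star}/m$ form a basis of $T$. So the matrix in step 3 has a bounded inverse for large $n$, and
$$
|\vartheta_n-\vartheta^\star|\le C\big(\|\Pi\tilde\delta\|+|\hat\vartheta-\vartheta^\star|\,\|\tilde\delta\|+|\hat\vartheta-\vartheta^\star|^2\big).
$$
Now apply (17). ∎

### 4.4 Examples

**Example 1 (one atom).** If $k=1$, then $\sigma=1$ and $F(u)=\|\rho_u-1\|^2$. This is positive for $u\ne\theta_1$, and its Hessian at $\theta_1$ is twice the Fisher information. So the condition in Theorem 3(iii) holds for every kernel satisfying the assumptions. For $\gamma<1/3$, $f_n$ has the curvature of a Bayesian posterior based on $V_n$ observations.

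For the standard normal location kernel, a Hermite expansion solves the program for $\gamma>1/3$ as well:
$$
J(u)=\begin{cases}|u-\theta_1|^2/\sqrt2,&\gamma>1/3,\\ (e^{|u-\theta_1|^2}-1)/2,&\gamma<1/3.\end{cases}
$$
The bump has variance asymptotic to $(2W_n)^{-1/2}$ per coordinate in the first case, and to $1/V_n$ in the second.

**Example 2 (separated normal mixtures).** Take the standard normal location kernel and fix $d$, $k$ and the masses. I show that the condition in Theorem 3(iii) holds once the minimum distance between atoms is large enough.

Let $r_v=f^\star_v\rho_{\theta_v}$ be the posterior probabilities. Then $\sigma=\sum_vr_v^2/f_v^\star$ is bounded. The space $T$ is spanned by the $r_v$ and the coordinates of $r_v(y)(y-\theta_v)$. Comparing $\theta_v$ with the atom nearest to $y$ bounds these functions by $C\{1+\operatorname{dist}(y,\Theta)\}$, uniformly in the locations. Completing the square gives
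$$
A(\theta_v+z)=e^{|z|^2}\,\mathsf E\,r_v(\theta_v+2z+N)/f^\star_v .
$$

Let the separation tend to infinity. By dominated convergence, the following limits hold in $C^2$ on bounded sets of $z$, at $u=\theta_v+z$:

- $A\to e^{|z|^2}/f_v^\star$ and $S\sigma\to1/f_v^\star$;
- the images under $S$ of the basis functions with index $v$ tend to $1$ and $z$;
- the images of the other basis functions tend to $0$.

Thus the coefficients of $\mathcal I\psi$ tend to zero, and $F(\theta_v+z)\to(e^{|z|^2}-1)/f_v^\star$. Since $F$ has zero jet, the condition holds within any fixed distance of $\Theta$ for large separation.

If $t=\operatorname{dist}(u,\Theta)$ is large, then $|S(\sigma+\mathcal I\psi)(u)|\le C(1+t)$. Cauchy–Schwarz on the ball of radius $t/2$ about $u$ gives $A(u)\ge c/\Pr(|N|\ge t/2)$. Hence $F(u)>0$ there too.

I have not determined whether the condition holds for every finite normal mixture. Theorems 1, 2 and 4 do not require it.

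## Appendix: martingale convergence

I use the standard fact that a series of martingale differences $\xi_i$ in a separable Hilbert space converges almost surely on the event that its conditional second moments are summable. It has two consequences.

First, suppose those moments are at most $Cw_i^2$. If $V_\infty<\infty$, then $\sum\xi_i$ converges. Otherwise $\sum w_i^2/V_i^2<\infty$, and Kronecker's lemma gives $\sum_{i\le n}\xi_i=o(V_n)$.

Second, let $a_i>0$ be deterministic and nondecreasing, and suppose $\sum a_i^2\,\mathsf E_{i-1}|\xi_i|^2<\infty$ almost surely. Then $\sum a_i\xi_i$ converges, and summation by parts gives $\sup_{n>j}|\sum_{j<i\le n}\xi_i|=o(1/a_j)$.
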